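# On the Dimension of the Limit Sets of Federated Averaging with Clipped or Normalized Client Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth, strongly convex clients, federated averaging converges to a single model. Its differentially private versions clip or normalize each client's update before averaging, and this property is lost. We ask how large the set of models that training keeps revisiting can be, and how its size depends on the number $E$ of local steps. For the mean dynamics of these algorithms, we give an exact answer in terms of one explicit number $\mathcal D$. Under a mild regularity condition, every limit set has Hausdorff dimension at most $\mathcal D$ and normalized topological entropy at most $(\mathcal D-2)_+$, whatever the heterogeneity and the number of parameters. Our main result is that *both bounds are sharp whenever $\mathcal D>2$, including at all non-integer values*. In the same range, a set of initializations of positive volume can be drawn to a strange attractor. For condition number $\kappa$, one local step gives $\mathcal D=(\kappa+3)^2/(8(\kappa+1))$. With local step size $1/L$ and $1\ll E\ll\kappa$, we get $\mathcal D\sim\kappa/(4E)$, twice the bound for quadratic clients.

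## 1 Introduction

In federated learning (FL), $n$ clients hold losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ and a server trains a shared model $w$. In a round of `FedAvg` [1], client $i$ takes $E$ gradient steps of size $\eta$ from $w$ and reports
$$u_i(w)=\frac{w-(\mathrm{id}-\eta\nabla f_i)^{\circ E}(w)}{\eta}.$$
The server moves against the average report. For smooth, strongly convex losses and suitable step sizes this is a contraction. Heterogeneity changes the limit, but the limit is a single point [2].

Differential privacy (DP) requires each report to have bounded norm. `DP-FedAvg` therefore clips the updates. Das, Hashemi, Sanghavi and Dhillon [3] proposed `DP-NormFedAvg`, which normalizes them instead. They analyzed both methods on convex losses without a Lipschitz assumption, and asked when local steps help. Their guarantees control an average of client-wise terms that can have either sign, so they do not say whether the iterates settle down. This suggests the following question.

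> *How large can the limit set of training with normalized or clipped updates be, and by how much do local steps shrink it?*

We measure size by Hausdorff dimension and unpredictability by topological entropy. Our **contributions** are as follows.

**(a)** Theorem 1 bounds both quantities in terms of a number $\mathcal D$ that depends only on the curvature bounds, $\eta$ and $E$. Proposition 1 evaluates $\mathcal D$.

**(b)** Theorem 2, the main result, shows that if $\mathcal D>2$ then the limit set of a single trajectory can come arbitrarily close to both bounds. Thus $\mathcal D$ is the *exact* worst-case dimension, and positive entropy is possible if and only if $\mathcal D>2$.

**(c)** Theorem 3 shows that, for every $\mathcal D>2$, chaos can occur with positive probability under a random initialization.

## 2 Preliminaries

Fix $0<\mu\le L$, an integer $E\ge1$ and $0<\eta\le1/L$. Let $\kappa=L/\mu$.

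**Definition 1 (Admissible client).** A client is admissible if its loss is $C^2$ and $\mu I\preceq\nabla^2f_i\preceq LI$ on $\mathbb R^d$.

We assume no relation between different clients.

**Definition 2 (Sensitivity-bounding maps).** Let $C,t_0>0$. We consider $\psi(u)=b(\|u\|)u$ with
$$b(t)=\min(1,C/t),\qquad b(t)=C/t,\qquad\text{or}\qquad b(t)=C/(t_0+t).$$
These are clipping, normalization and smoothed normalization [4]. Our results hold for all three.

Wherever $\psi$ is differentiable, its Jacobian is
$$\psi'(u)=b(\|u\|)P_u,\qquad P_u=I-\theta\,\frac{uu^\top}{\|u\|^2},\qquad \theta=\theta(\|u\|)\in[0,1].\tag{1}$$
For the first two maps $\theta=1$ when $\|u\|>C$. For the third, $\theta\to1$ as $\|u\|\to\infty$. We set $P_0=I$.

**The mean flow.** Define
$$F(w)=\frac1n\sum_i\psi(u_i(w)),\qquad \bar b(w)=\frac1n\sum_i b(\|u_i(w)\|).$$
The algorithms of [3] run $K$ rounds of $w_{k+1}=w_k-\beta(F(w_k)+\text{noise})$, with server step size $\beta$. The noise comes from client sampling and the Gaussian mechanism. It is conditionally centered and has second moment at most $C^2(1+K\rho^2)$, where $\rho\asymp\sqrt{d\log(1/\delta)}/(n\varepsilon)$ for $(\varepsilon,\delta)$-DP.

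For a fixed horizon $\beta K$, the accumulated noise has second moment at most $(\beta KC)^2(1/K+\rho^2)$. Let $K\to\infty$ and $\rho\to0$. By Doob's and Grönwall's inequalities, the iterates converge uniformly in probability to the solution of
$$\dot w=-F(w),\tag{2}$$
provided $F$ is Lipschitz near that solution. Replicating the clients sends $\rho$ to $0$ at a fixed privacy level without changing $F$. Our theorems concern the flow $\phi_t$ of (2).

**Definition 3 (Regular invariant set).** A compact set $A$ is a regular invariant set if:

- $F$ is Lipschitz near $A$, and $\phi_t(A)=A$ for all $t$;
- for each $w\in A$ and almost every $t$, $F$ is $C^1$ near $\phi_t(w)$.

For smoothed normalization, every compact invariant set is regular. For normalization, it suffices that $A$ avoid the $n$ client minimizers. For clipping, it suffices that no trajectory in $A$ spend a positive amount of time exactly on a threshold $\|u_i\|=C$. Crossing the thresholds is allowed.

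**Definition 4 (The key quantity).** Let $\mathcal Z\subset\mathbb C$ be the closed disc with diameter $[\mu,L]$. Put
$$p(z)=\frac{1-(1-\eta z)^E}{\eta},\qquad \mathcal D=1+\max_{z\in\mathcal Z}\frac{|p(z)|-\operatorname{Re}p(z)}{2p(\mu)}.$$

**Notation.** Norms are Euclidean, a prime denotes a Jacobian, and "smooth" means $C^\infty$. The limit set of a trajectory is its set of accumulation points as $t\to\infty$. We write $\dim_HA$ for Hausdorff dimension, $h(A)$ for the topological entropy of $\phi_1$ on $A$, and $b_A=\max_A\bar b$. All proofs are in the Appendix.

## 3 Related Work

**Clipping and normalization.** Clipping is the standard way to bound sensitivity [5], and its bias is studied in [6, 7, 8]. Song et al. [9] show that clipped gradient descent on convex generalized linear models minimizes a modified convex objective. They also show that, for other losses, the clipped gradients need not come from such an objective. Boudou et al. [10] show that non-affine aggregation rules fail to preserve monotonicity of gradients, and examine the consequences for convergence. These works show that the usual convex picture can fail. They do not determine the dimension or entropy of the resulting dynamics.

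**Local steps.** On quadratics, local steps replace a Hessian $H$ by $p(H)$ [11]. Charles and Rush [12] show that the `FedAvg` field need not be a gradient in general, and exhibit periodic behavior with non-convex clients. Our clients are strongly convex, and our answer involves the values of $p$ off the real axis.

**Dynamical systems.** Theorem 1 applies inequalities of Douady–Oesterlé [13] and Ruelle [14]. Lemma 1 uses the complex-plane description of operators due to Ryu, Hannah and Yin [15]. Area contraction is a classical criterion for convergence to equilibria [16, 17], and it corresponds here to $\mathcal D<2$.

The lower bound borrows two ideas. One is to realize a prescribed field on an invariant subspace, as Poláčik did for parabolic equations [18]. The other is to create large horseshoes by rapidly oscillating $C^1$-small perturbations, following Newhouse [19]; see also [20]. The new task is to carry this out with averages of normalized updates of globally convex losses, with no loss in the constant.

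## 4 Upper Bounds on Dimension and Entropy

**Theorem 1 (Upper bounds).** For admissible clients, every regular invariant set $A$ satisfies
$$\dim_HA\le\mathcal D,\qquad h(A)\le p(\mu)\,b_A\,(\mathcal D-2)_+.$$

The factor $p(\mu)b_A$ fixes the unit of time. Here $p(\mu)$ is the guaranteed contraction rate of the unclipped flow, and $\bar b$ is the average rescaling of the updates.

**Proposition 1 (Values of $\mathcal D$).**

(i) If $E=1$, then $\mathcal D=\dfrac{(\kappa+3)^2}{8(\kappa+1)}$.

(ii) If $\eta=1/L$ and $q=(1-1/\kappa)^E$, then
$$\Big(1-\frac{20}{E}\Big)\frac{(2-q)^2}{4(1-q)}\le\mathcal D\le\frac{(2-q)^2}{4(1-q)}.$$

We note three consequences.

**(a) No dependence on heterogeneity or model size.** The dimension bound does not involve $n$, $d$, $C$ or the positions of the client minimizers.

**(b) Effect of multiple local steps.** Let $\eta=1/L$. For $1\ll E\ll\kappa$ we have $\mathcal D\sim\kappa/(4E)$. The upper bound in (ii) equals $2$ at $q=2\sqrt2-2$. Hence, as $\kappa\to\infty$, $\mathcal D$ crosses $2$ at
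$$E\sim\kappa\ln\frac{1+\sqrt2}{2}\approx0.188\,\kappa.$$
For $\kappa=1000$, one step gives $\mathcal D\approx125.6$, while $100$ steps give $\mathcal D<3.2$ and $189$ steps give $\mathcal D<2$.

**(c) Quadratic clients obey a smaller bound.** Their updates are one-step updates of quadratics with condition number at most $p(L)/p(\mu)$. By (i), their dimension bound in the regime of (b) is asymptotic to $\kappa/(8E)$. The next section shows that the additional factor of two for general losses is real.

## 5 Sharpness of the Bounds

**Theorem 2 (Both bounds are sharp).** Let $\mathcal D_*=\min(\mathcal D,d-1)$ and suppose $\mathcal D_*>2$. For every $\epsilon>0$, there are finitely many smooth admissible clients and a trajectory of (2) whose limit set $A$ is regular and satisfies
$$\dim_HA\ge\mathcal D_*-\epsilon,\qquad h(A)\ge p(\mu)\,b_A\,(\mathcal D_*-2-\epsilon).$$
In particular, if $\mathcal D>2$ and $d\ge\mathcal D+1$, the supremum of the dimensions of regular limit sets is exactly $\mathcal D$.

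These extremal sets are horseshoes, and we do not claim that typical initializations reach them. The next result gives up extremal dimension in exchange for a basin of positive volume.

**Theorem 3 (Observable chaos).** Suppose $\mathcal D>2$. There are smooth admissible clients on $\mathbb R^5$ whose flow has an ergodic invariant measure $\mathsf m$ with the following properties.

- It is the suspension of the Sinai–Ruelle–Bowen (SRB) measure of a Hénon attractor, and has a positive Lyapunov exponent.
- For a set of initializations of positive Lebesgue measure, the time averages of the trajectory converge weakly to $\mathsf m$.

### 5.1 Comparison of Clipping and Normalization

The two mechanisms have the same worst-case dimension, for every $C$ and $E$ with $\mathcal D>2$. Smoothing the normalization does not change it. The local computation is what matters. If $\eta\to0$ with $E$ fixed, as in the schedules of [3], then $p(z)\to Ez$ and $\mathcal D$ returns to its one-step value.

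Also, $\mathcal D\to\infty$ as $\mu\to0$. So in the class of convex $L$-smooth losses studied in [3], limit sets of dimension arbitrarily close to $d-1$ occur for every $E$ and $d\ge4$. Under normalization $C$ only rescales time, so these examples can also meet the lower bound on $C$ assumed there.

### 5.2 Intuitive Explanation of the Construction

Measure time in units of the basic contraction rate. A suitably curved client, after normalization, contributes $-I+\mathcal D\,ee^\top$ to the Jacobian of the flow on a hyperplane, for a unit vector $e$ of our choice. The population therefore has an expansion budget of $\mathcal D$.

We spend one unit to make a neutral direction, along which the model travels slowly around a loop. We spend the rest on a second direction, which then expands at rate $\mathcal D-2$. The remaining directions contract at rate $1$.

Stretching for a long time $T$ produces about $e^{(\mathcal D-2)T}$ strips. If they are stacked at contraction ratio $e^{-T}$, they form a Cantor set of dimension $\mathcal D-2$. The loop and the stretching direction each add one dimension.

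Two difficulties remain. First, stacking must take time $o(T)$, although the number of strips is exponential in $T$. Two staircase-shaped shears do it in bounded time. Second, the same clients must stretch on one part of the loop and contract on another. We achieve this by varying their Hessians on a logarithmic spatial scale, separately at each of their $E$ local iterates.

## 6 Conclusion

For $\mathcal D>2$, we determined the largest dimension and entropy of a regular limit set of the mean flow of clipped or normalized federated averaging, for every number of local steps. The constructions are worst-case and live at small spatial scales, so they do not predict behavior on typical data or at a fixed noise level. It remains open whether dimension close to $\mathcal D$ can be reached from a set of initializations of positive volume. We also do not know whether Theorem 1 holds for losses with Lipschitz gradients that are not $C^2$.

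# Appendix

The lemmas and cited facts are collected in Appendix D.

## A Proof of Theorem 1

**Differentiability.** Let two distinct initial points tend to $w\in A$. The difference of their trajectories solves a linear equation with bounded coefficients. By regularity, the coefficients tend to $-F'(\phi_t(w))$ for almost every $t\in[0,1]$. Dominated convergence and Grönwall's inequality show that $\phi_1$ is strictly differentiable at $w$, with derivative given by the variational equation. Since $A$ is compact, Whitney's extension theorem gives a $C^1$ map $\Phi$ that agrees with $\phi_1$ to first order on $A$.

**Volumes.** Consider the parallelepiped spanned by $j$ independent solutions of the variational equation. Its log-volume has derivative $-\operatorname{tr}(\Pi F')$, where $\Pi$ is the orthogonal projection onto their span. By Lemma 2, the singular values of $\Phi'(w)$ satisfy
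$$\sigma_1\cdots\sigma_j\le e^{(\mathcal D-j)I(w)},\qquad I(w)=p(\mu)\int_0^1\bar b(\phi_t(w))\,dt.\tag{3}$$
On $A$, the function $I$ lies between a positive constant and $p(\mu)b_A$.

**Dimension.** We may assume $\mathcal D<d$. Let $\mathcal D<j+s\le d$ with $j\geq1$ an integer and $s\in(0,1]$. Interpolating (3) between $j$ and $j+1$ gives
$$\sigma_1\cdots\sigma_j\sigma_{j+1}^s\le e^{(\mathcal D-j-s)I(w)}<1.$$
Fact 1 yields $\dim_HA\le j+s$. Now let $j+s\downarrow\mathcal D$.

**Entropy.** Take an ergodic measure for $\Phi|_A$. If it is carried by the zeros of $F$, its entropy is zero. Otherwise $F\ne0$ almost everywhere. The identity $\Phi'F=F\circ\Phi$ and Poincaré recurrence then show that one Lyapunov exponent is zero.

If there are $l\ge1$ positive exponents, their sum equals the sum of the top $l+1$ exponents. By (3), this is at most $p(\mu)b_A(\mathcal D-2)_+$. Fact 2 completes the proof. ∎

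## B Proof of Proposition 1

The disc with diameter $[m_1,m_2]\subset(0,\infty)$ is defined by $|z|^2+m_1m_2\le(m_1+m_2)\operatorname{Re}z$. On it,
$$|z|-\operatorname{Re}z\le|z|-\frac{|z|^2+m_1m_2}{m_1+m_2}\le\frac{(m_2-m_1)^2}{4(m_1+m_2)}.\tag{4}$$
Equality holds at the boundary points of modulus $(m_1+m_2)/2$. Taking $[m_1,m_2]=[\mu,L]$ proves (i).

For (ii), note that $\eta p(\mu)=1-q$ and that $\eta p(\mathcal Z)$ lies in the disc with diameter $[1-q,1+q]$. On that disc, the maximum in (4) is $q^2/2$, attained at some $1-qe^{i\Theta}$ with $|\Theta|\le\pi$. This gives the upper bound.

For the lower bound we may assume $E>20$. Define $z\in\mathcal Z$ by
$$1-\eta z=(1-1/\kappa)\cos(\Theta/E)\,e^{i\Theta/E}.$$
Since $\cos^E(\Theta/E)\ge1-\pi^2/(2E)$, the point $\eta p(z)$ is within $\pi^2/(2E)$ of the maximizer. The function $|z|-\operatorname{Re}z$ is 2-Lipschitz, so
$$\mathcal D\ge\frac{(2-q)^2-2\pi^2/E}{4(1-q)}.$$
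Finally use $(2-q)^2\ge1$ and $2\pi^2<20$. ∎

## C General Version of Theorems 2 and 3, and Their Proofs

Let $d\ge4$ and $\ell=d-3$. Write points of the hyperplane $\{w_d=0\}$ as $x=(x_1,\xi)$, where $\xi=(a,y)\in\mathbb R\times\mathbb R^\ell$.

**Theorem 4 (Realizable return maps).** Let $0<\lambda<\mathcal D-2$ and $\epsilon>0$. There are $c,c_1,T_0>0$ with the following property.

Take any $T\ge0$, any $R\in SO(\ell+1)$, and any smooth, compactly supported, 3-Lipschitz $S_1,S_2:\mathbb R\to\mathbb R$. Put $\Lambda=c_1e^{\lambda T}$ and $\gamma=e^{-T_0-T}$. Let $\mathcal P$ be the map that performs, in order,
$$y_1\leftarrow y_1+S_1(a),\qquad a\leftarrow a+S_2(y_1),\qquad \xi\leftarrow R\xi,\qquad (a,y)\leftarrow(\Lambda a,\gamma y).$$
Then, on any prescribed bounded set and up to an affine change of coordinates, $\mathcal P$ is the first-return map of (2) to a cross-section of the hyperplane, for some finite family of smooth admissible clients. The return time is $(T_0+T)/c$. Near the trajectories involved, $F$ is smooth, the hyperplane is invariant, and $|c/(p(\mu)\bar b)-1|<\epsilon$.

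### C.1 Proof of Theorem 4

Take $c,\epsilon_0,\delta_0,\omega$ and $X_0=(0,\omega(x_1,a)a,-y)$ from Lemma 5. It suffices to construct a smooth $\epsilon_0$-Lipschitz field $Y$, with $Y(0)=0$, such that $X_0+Y$ has return map $\mathcal P$ and return time $T_0+T$.

**The loop.** Choose a smooth embedding of the annulus $(\mathbb R/10\mathbb Z)\times[-1,1]$ into $\mathbb R^2\setminus\{0\}$ that is the identity on $[1,8]\times[-1,1]$. Push forward the unit field along the circle factor. Extend the result to a smooth, compactly supported planar field $W$ with $W(0)=0$.

Start with $Y=\epsilon_1(W(x_1,a),0)$, for a small $\epsilon_1>0$. A lap then takes time $T_0=10/\epsilon_1$. For small $\xi$, it multiplies $y$ by $e^{-T_0}$ and $a$ by
$$c_1=\exp\Big(\epsilon_1^{-1}\int_1^8\omega(t,0)\,dt\Big).$$
We use the section $\{x_1=2,\ |a|<1\}$.

Fix a smooth $\chi\ge0$ supported in $(0,1)$ with integral $1$. Fix also a smooth cutoff $\chi_0(\xi)$ that equals $1$ near $0$ and is supported in the unit ball.

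**Stretching.** Add $-\epsilon_1s\,\chi(x_1-6)\chi_0(\xi)$ to $\dot x_1$. As $s$ increases from $0$ to $1/\max\chi$, the time needed to cross $[6,7]$ increases continuously to infinity. Choose $s$ so that the extra time is $T$. Since $\omega=\lambda$ there, a lap now multiplies $(a,y)$ by $(\Lambda,\gamma)$.

**Shears and rotation.** Write $R=e^\Omega$ with $\Omega$ skew and $\|\Omega\|\le\pi$. For a small $r_1>0$, let $\varrho(x_1)=r_1e^{-(x_1-2)/\epsilon_1}$. Add to $\dot\xi$ the field
$$\epsilon_1\chi_0(\xi)\Big[\chi(x_1-2)\,\varrho S_1(a/\varrho)\,e_{y_1}+\chi(x_1-3)\,\varrho S_2(y_1/\varrho)\,e_a+\chi(x_1-4)\,\Omega\xi\Big].$$
For $x_1\in[2,5]$, the unperturbed equation is $\dot\xi=-\xi$, and also $\dot\varrho=-\varrho$. Hence $\xi/\varrho$ undergoes exactly the first shear on $[2,3]$, the second shear on $[3,4]$, and the rotation on $[4,5]$. In the coordinate $\xi/r_1$, the return map is therefore $\mathcal P$.

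**Size of $Y$.** All first derivatives of $Y$ are $O(\epsilon_1)+O(r_1)$. The constant in the first term is independent of $T,R,S_1,S_2$, because $s$ and $\Omega$ are bounded and the $S_j$ are 3-Lipschitz.

Fix $\epsilon_1$ first, which fixes $T_0$ and $c_1$. Given the remaining data, choose $r_1$ so small that $Y$ is $\epsilon_0$-Lipschitz. Decrease it further so that, for a whole lap from the prescribed bounded set, the transverse coordinate stays where $|a|\le\delta_0$ and $\chi_0=1$. Now apply Lemma 5 on a ball containing these trajectories. ∎

### C.2 Proof of Theorem 2

Take $0<\lambda<\mathcal D_*-2$, so that $\lambda<\ell$. Apply Theorem 4 with $T$ so large that $\gamma^{-\ell}\ge\Lambda\ge5$. Put $Q=\lfloor(\Lambda-1)/4\rfloor$.

Let $S$ be a smooth, compactly supported, 3-Lipschitz staircase with $S(t)=i$ whenever $|t-i|\le1/4$ and $i\in\{-Q,\dots,Q\}$. Take $S_1=S$ and $S_2=-S$. Let $R$ fix $a$ and send $y$ to $(y_2,\dots,y_\ell,\pm y_1)$, with the sign chosen so that $\det R=1$. If $|a-i|\le1/4$ and $|y_1|\le1/4$, then
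$$\mathcal P(a,y)=\big(\Lambda(a-i),\ \gamma R(y+ie_{y_1})\big).\tag{5}$$

To each sequence $(i_t)\in\{-Q,\dots,Q\}^{\mathbb Z}$, associate the point
$$a=\sum_{t\ge0}i_t\Lambda^{-t},\qquad y=\sum_{t\ge1}i_{-t}(\gamma R)^te_{y_1}.$$
Call the set of these points $\Sigma$. They satisfy
$$|a-i_0|\le\frac Q{\Lambda-1}\le\frac14,\qquad |y_1|\le\frac Q{\gamma^{-\ell}-1}\le\frac14.$$
So (5) applies, and $\mathcal P$ acts on $\Sigma$ by shifting the sequence.

Each coordinate of $y$ involves one residue class of $t$ modulo $\ell$. In the notation of Fact 3, $\Sigma$ is therefore the product of $\mathcal C(\Lambda)$ with $\ell$ scaled copies of $\mathcal C(\gamma^{-\ell})$. In particular, the coding is a homeomorphism.

Let $A$ be the union of the trajectories through $\Sigma$. It is compact and regular, and it is locally diffeomorphic to the product of $\Sigma$ with an interval. It is the limit set of any trajectory whose sequence has a dense forward orbit under the shift. By Fact 3, as $T\to\infty$,
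$$\dim_HA\ge1+\frac{\log(2Q+1)}{\log\Lambda}+\frac{\log(2Q+1)}{\log(1/\gamma)}\longrightarrow2+\lambda.$$
The flow on $A$ is a suspension of the full shift with constant return time, so
$$h(A)=\frac{c\log(2Q+1)}{T_0+T}\longrightarrow c\lambda.$$
Taking $\lambda$ close to $\mathcal D_*-2$ and the tolerance in Theorem 4 small proves both bounds. ∎

### C.3 Proof of Theorem 3

Apply Theorem 4 with $\ell=2$, $\epsilon=1/2$ and $0<\lambda<\min(1,\mathcal D-2)$. As $T\to\infty$, we have $\Lambda\to\infty$, while $\Lambda\gamma$ decreases continuously to $0$. We can therefore pick parameters $(\alpha_0,\beta_0)$ from Fact 4 and a value of $T$ with $\Lambda\gamma=\beta_0$ and $\Lambda\ge8$.

Take $S_1(a)=(1-\alpha_0a^2)/\Lambda$ on $[-3,3]$, $S_2=0$, and $R(a,y_1,y_2)=(y_1,a,-y_2)$. In the coordinates $(a,Z,y_2)$ with $Z=\Lambda y_1$, the return map is
$$(a,Z,y_2)\mapsto(1-\alpha_0a^2+Z,\ \beta_0a,\ -\gamma y_2).$$
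Place the Hénon SRB measure on $\{y_2=0\}$, and let $\mathsf m$ be its suspension.

Inside the hyperplane, $\mathsf m$ has one positive, one zero and two negative exponents. Their sum is
$$\frac{c\log(\Lambda\gamma^2)}{T_0+T}>-2c.$$
By the last claim of Lemma 2, the sum of all five exponents is at most $-4p(\mu)\int\bar b\,d\mathsf m<-2c$. Hence the fifth exponent is negative.

Consider now the return map to a four-dimensional section in $\mathbb R^5$. The Hénon measure has no zero exponent for this map. Its unstable manifolds are those of the Hénon map, so it is still an SRB measure. By Fact 5, its basin has positive measure in the section. The return time is continuous, so trajectories starting in this basin equidistribute to $\mathsf m$. Flowing the basin for a short time gives a set of positive measure in $\mathbb R^5$. ∎

## D Lemmas and Facts Used in the Proofs

**Lemma 1.** Let $N=u_i'(w)$ for an admissible client, and let $e$ be a unit vector. There is $z\in\mathcal Z$ with $\langle e,Ne\rangle=\operatorname{Re}p(z)$ and $\|Ne\|=|p(z)|$. In particular, $\langle e,Ne\rangle\ge p(\mu)$.

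*Proof.* By the chain rule, $\eta Ne=e-v_E$, where $v_0=e$ and $v_{\tau+1}=M_\tau v_\tau$. Each $M_\tau$ is symmetric with spectrum in $[q_-,q_+]=[1-\eta L,1-\eta\mu]$. If $v_E=0$, then $q_-=0$ and $z=L$ works.

Otherwise, let $r_\tau=\|v_{\tau+1}\|/\|v_\tau\|$, and let $t_\tau$ be the angle between these two vectors. Since $(M_\tau-q_-I)(M_\tau-q_+I)\preceq0$, the pair $(r,t)=(r_\tau,t_\tau)$ satisfies
$$r+q_-q_+/r\le(q_-+q_+)\cos t.\tag{6}$$
This forces $t<\pi/2$. It says exactly that $re^{it}\in1-\eta\mathcal Z$.

The left side of (6) is convex in $\log r$, and the right side is concave and decreasing in $t\in[0,\pi/2]$. The angle $\Theta$ between $e$ and $v_E$ is at most $\sum_\tau t_\tau$. By Jensen's inequality, (6) holds for $r=\|v_E\|^{1/E}$ and $t=\Theta/E$. Define $z$ by $1-\eta z=re^{it}$. Then $\eta p(z)=1-\|v_E\|e^{i\Theta}$, which gives both identities. The last claim follows from $|1-\eta z|\le q_+$. ∎

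**Lemma 2.** Wherever $F$ is $C^1$ and $\bar b$ is finite, every orthogonal projection $\Pi$ of rank $j\ge1$ satisfies
$$\operatorname{tr}(\Pi F')\ge(j-\mathcal D)\,p(\mu)\,\bar b.$$
Moreover, $\operatorname{tr}F'\ge(d-1)p(\mu)\bar b$.

*Proof.* Suppose first that no update lies on a clipping threshold. By (1), it suffices to bound $\operatorname{tr}(\Pi P_uN)$ for one client. Choose an orthonormal basis $e_1,\dots,e_j$ of the range of $\Pi$ with $e_2,\dots,e_j\perp u$. By Lemma 1, each of these last $j-1$ vectors contributes at least $p(\mu)$. Since $\|2P_u-I\|\le1$, the first contributes
$$\langle P_ue_1,Ne_1\rangle\ge\tfrac12\big(\langle e_1,Ne_1\rangle-\|Ne_1\|\big)\ge-(\mathcal D-1)p(\mu).$$
When $j=d$, take $e_1$ parallel to $u$. Its contribution is then nonnegative.

Each $u_i$ is a local diffeomorphism by Lemma 1, so the threshold sets are nowhere dense. The remaining points follow by continuity. ∎

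**A logarithmic cutoff.** Fix a smooth $\hat\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $0<\nu<1$, put $\zeta_\nu(v)=\hat\zeta(\nu\log(\|v\|/\nu))$. This function equals $1$ near $0$ and vanishes for $\|v\|\ge\nu$. It is $O(\nu)$-Lipschitz in $\log\|v\|$, and
$$\|v\|\,\|\nabla\zeta_\nu\|+\|v\|^2\|\nabla^2\zeta_\nu\|=O(\nu).\tag{7}$$

Given $\mu<\mu_0<L_0<L$, call a map $U$ a *response* if
$$\eta U=\mathrm{id}-(\mathrm{id}-\eta\nabla\varphi_{E-1})\circ\cdots\circ(\mathrm{id}-\eta\nabla\varphi_0)$$
for smooth functions $\varphi_\tau$ with $\varphi_\tau(0)=0$, $\nabla\varphi_\tau(0)=0$ and $\mu_0I\preceq\nabla^2\varphi_\tau\preceq L_0I$. If $U$ is a response, so is $rU(\cdot/r)$ for every $r>0$. The next lemma shows that one client can behave as if it had a different loss at each local step.

**Lemma 3.** For each $g\ne0$ there is $r_0>0$ such that, for every response $U$, some smooth admissible client has update $u(w)=g+U(w)$ on $\|w\|\le r_0$.

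*Proof.* The quadratic
$$f_0(w)=\frac{\mu_0}2\|w\|^2+\frac{\mu_0}{p(\mu_0)}\langle g,w\rangle$$
has update $g$ at the origin. Its local iterates $\bar w_0=0,\dots,\bar w_E$ are distinct. With $v_\tau=w-\bar w_\tau$, define
$$f(w)=f_0(w)+\sum_{\tau<E}\zeta_\nu(v_\tau)\Big(\varphi_\tau(v_\tau)-\frac{\mu_0}2\|v_\tau\|^2\Big).$$
For small $\nu$ the summands have disjoint supports. Each bracket is $O(\|v_\tau\|^2)$ and has gradient $O(\|v_\tau\|)$, uniformly in $U$. By (7), $\nabla^2f$ is within $O(\nu)$ of a convex combination of $\mu_0I$ and some $\nabla^2\varphi_\tau$. So $f$ is admissible for a choice of $\nu$ independent of $U$.

Let $\zeta_\nu=1$ on a neighborhood of the ball of radius $r_0$. For $v$ in that ball, a gradient step on $f$ sends $\bar w_\tau+v$ to $\bar w_{\tau+1}+v-\eta\nabla\varphi_\tau(v)$. The new displacement has norm at most $\|v\|$. Composing the $E$ steps proves the claim. ∎

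**Lemma 4.** For every smooth Lipschitz $\vartheta:\mathbb R^{d-1}\to\mathbb R$, there is a smooth $V:\mathbb R^d\to\mathbb R$ with $V(x,0)=0$, $\nabla V(x,0)=\vartheta(x)e_d$ and $\|\nabla^2V\|\le c_d\operatorname{Lip}\vartheta$ everywhere. The constant $c_d$ depends only on $d$.

*Proof.* We use the standard extension by mollification. Fix a smooth, compactly supported probability density $k$, and set
$$V(x,t)=t\int\vartheta(x+tv)k(v)\,dv.$$
The values at $t=0$ are as claimed. Integration by parts gives
$$\partial_{x_j}V=-\int\vartheta(x+tv)\,\partial_jk(v)\,dv,\qquad \partial_tV=\int\vartheta(x+tv)\big(k-\operatorname{div}(vk)\big)\,dv.$$
Both expressions are $O(\operatorname{Lip}\vartheta)$-Lipschitz in $(x,t)$. ∎

**Lemma 5 (Realizing an open set of fields).** Let $d\ge4$, $0<\lambda<\mathcal D-2$ and $\epsilon>0$. There are $c,\epsilon_0,\delta_0>0$ and a smooth $\omega:\mathbb R^2\to\mathbb R$ with the following properties.

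1. The function $\omega(x_1,a)$ vanishes outside $[1,8]\times[-1,1]$. For $|a|\le\delta_0$ it depends only on $x_1$, and it equals $-1$ on $[2,5]$ and $\lambda$ on $[6,7]$.
2. Let $X_0(x_1,a,y)=(0,\omega(x_1,a)a,-y)$. Let $Y$ be any smooth $\epsilon_0$-Lipschitz field on $\mathbb R^{d-1}$ with $Y(0)=0$, and let $\mathcal B$ be any closed ball about $0$. Then there are $r>0$ and finitely many smooth admissible clients such that
$$-F(rx,0)=cr\,\big(X_0(x)+Y(x),\,0\big)\qquad(x\in\mathcal B).$$
Near these points, $F$ is smooth and $|c/(p(\mu)\bar b)-1|<\epsilon$.

*Proof.* Let $\Pi$ be the projection onto the first $d-1$ coordinates.

**Step 1: extremal linear responses.** Choose $2+\lambda<\mathcal D_1<\mathcal D$. Choose $\mu<\mu_0<\mu_1<L_1<L_0<L$ with $(\mu_1,L_1)$ close to $(\mu,L)$, and put $m=p(\mu_1)$. By continuity, the disc with diameter $[\mu_1,L_1]$ contains a point $z_*$ such that $p(z_*)=Me^{it}$ satisfies
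$$\tfrac M2(1-\cos t)>(\mathcal D_1-1)m.$$
Here $|t|<\pi/2$, since $\operatorname{Re}p>0$ on $\mathcal Z$. For $s\in[0,1]$, let $z_s=(1-s)z_*+s\bar z_*$.

Fix $l\in\{1,2\}$, and identify the plane spanned by $(e_l,e_d)$ with $\mathbb C$ through $e_l=1$ and $e_d=i$. With $c_*=(\mu_1+L_1)/2$, define on this plane
$$H_\tau(s)v=c_*v+(z_s-c_*)\,e^{2i\tau\arg(1-\eta z_s)}\,\bar v.$$
Extend $H_\tau(s)$ by $\mu_1I$ on the orthogonal complement. It is symmetric, depends smoothly on $s$, and has spectrum in $[\mu_1,L_1]$. It multiplies the vector $(1-\eta z_s)^\tau$ by $z_s$.

Let $N(s)$ be the linear response built from these Hessians. It preserves the plane, equals $mI$ on the complement, and satisfies $N(s)e_l=p(z_s)$. For $g=Ge^{it/2}$ with $G>C$, it follows that
$$\Pi P_gN(s)\Pi^\top=m\big(I-\alpha(s)e_le_l^\top\big),\qquad \alpha(s)=1-\frac{\langle P_ge_l,p(z_s)\rangle}m.\tag{8}$$

If $\theta=1$, then $P_ge_l=(1-e^{it})/2$. The inner product in (8) then equals $-\frac M2(1-\cos t)$ at $s=0$, and $\frac M2(1-\cos t)(1+2\cos t)$ at $s=1$. Since $\mathcal D_1>2$,
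$$\alpha(0)>\mathcal D_1,\qquad\alpha(1)<0.\tag{9}$$
For smoothed normalization, take $G$ large enough that (9) still holds. From now on, $b=b(G)$ and $\theta=\theta(G)>0$.

**Step 2: population fractions.** Choose positive rationals $\pi_0,\pi_1,\pi_2$ with sum $1$ such that $\pi_1\mathcal D_1>1$, $\pi_2\mathcal D_1>1+\lambda$, and $\pi_0$ is small. Put
$$\kappa_0=1-\frac{\pi_0\theta}{2(d-1)},\qquad c=bm\kappa_0,\qquad \hat\omega(s)=\frac{\pi_2\alpha(s)}{\kappa_0}-1.$$
Taking $\mu_1-\mu$ and $\pi_0$ small ensures $|c/(p(\mu)b)-1|<\epsilon$. By (9) and the intermediate value theorem, there are $s_1,s_-,s_0,s_+\in[0,1]$ with
$$\pi_1\alpha(s_1)=\kappa_0,\qquad \hat\omega(s_-)=-1,\qquad \hat\omega(s_0)=0,\qquad \hat\omega(s_+)=\lambda.$$

**Step 3: a response with a varying state.** Choose a smooth $\bar s:\mathbb R\to[0,1]$ that equals $s_0$ outside $[1,8]$, $s_-$ on $[2,5]$, and $s_+$ on $[6,7]$. Write $v=(w_2,w_d)$ and $q_1=1-\eta\mu_1$. Using the matrices of Step 1 with $l=2$, set
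$$s(w_1,v)=s_0+\zeta_\nu(v)\big(\bar s(w_1)-s_0\big),\qquad \varphi_\tau(w)=\tfrac12\big\langle w,\,H_\tau\big(s(q_1^{-\tau}w_1,v)\big)\,w\big\rangle.$$
In the rest of the proof, implicit constants do not depend on $\nu$, $Y$ or $\mathcal B$.

Only the $v$-block of $H_\tau$ depends on the state $s$, and the state is constant for $\|v\|\ge\nu$. By (7),
$$\|v\|\,\|\nabla s\|+\|v\|^2\|\nabla^2s\|=O(\nu).$$
Consequently, with $H_\tau$ evaluated at the current state,
$$\nabla^2\varphi_\tau=H_\tau+O(\nu),\qquad \nabla\varphi_\tau=H_\tau w+O\big(\nu\min(\|v\|,\nu)\big).$$
For small $\nu$, these functions therefore define a response $U_2$.

Follow its $E$ local steps from a point $(x,0)$. Each matrix $I-\eta H_\tau$ has singular values in $[1-\eta L_1,1]$, so $\|v\|$ stays within constant factors of $|a|$. After $\tau$ steps, the first coordinate is $q_1^\tau x_1+O(\nu)$. Since $\zeta_\nu$ is $O(\nu)$-Lipschitz in $\log\|v\|$, every step sees the state $s(x)+O(\nu)$, where $s(x):=s(x_1,(a,0))$. The chain rule gives
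$$U_2'(x,0)=N(s(x))+O(\nu).\tag{10}$$

Define $\omega(x_1,a)=\hat\omega(s(x))$. It has property 1 for some $\delta_0>0$. Also $|a|\,\|\nabla\omega\|=O(\nu)$, so
$$X_0'=\operatorname{diag}(0,\omega,-I)+O(\nu).\tag{11}$$

**Step 4: the clients.** For a vector $g$ and a response $U$, a *team* consists of four clients. Two have updates $\pm g+rU(\cdot/r)$ near the origin, as provided by Lemma 3. The other two are their mirror images under $w_d\mapsto-w_d$.

At $(rx,0)$, the mirror images cancel the last coordinate. Since $\psi$ is odd, the team's average contribution to $F$ is
$$r\,\Pi\Psi_r(U(x,0)),\qquad\text{where}\quad \Psi_r(U)=\frac12\int_{-1}^1\psi'(g+\sigma rU)\,U\,d\sigma.$$
For bounded $U$ and small $r$, $\Psi_r(U)$ is smooth in $(r,U)$, and $\Psi_0(U)=bP_gU$.

We use the following teams, repeated to obtain the stated fractions.

- A fraction $\pi_1$ uses the vector $g$ and the response $N(s_1)$ of Step 1, with $l=1$.
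- A fraction $\pi_2$ uses the vector $g$ for $l=2$ and the response $U_2$.
- For each $j<d$, a fraction $\pi_0/(d-1)$ uses $g=G(e_j+e_d)/\sqrt2$ and $U(w)=mw+\nabla V_j(w)$.

Here $V_j$ is the extension given by Lemma 4 of a function $\vartheta_j$, still to be chosen, with $\vartheta_j(0)=0$. The last map is a response whenever $\operatorname{Lip}\vartheta_j$ is below a fixed positive constant. To see this, take $\varphi_0=\frac{\mu_1}2\|w\|^2+q_1^{1-E}V_j$, and $\varphi_\tau=\frac{\mu_1}2\|w\|^2$ for $\tau\ge1$. On the hyperplane it equals $mx+\vartheta_j(x)e_d$, and
$$\Pi P_g\big(mx+\vartheta_je_d\big)=mx-\tfrac\theta2(mx_j+\vartheta_j)e_j.\tag{12}$$

Altogether, $F(rx,0)=r\big(\Gamma_r(x,\vartheta(x)),0\big)$, where $\Gamma_r(x,\vartheta)$ is smooth in $(r,x,\vartheta)$ and $\Gamma_r(0,0)=0$. By (8), (10) and (12),
$$\Gamma_0(x,\vartheta)=\Gamma_0(x,0)-c_2\vartheta,\qquad c_2=\frac{b\pi_0\theta}{2(d-1)}>0,$$
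and
$$\partial_x\Gamma_0=bm\big(\kappa_0I-\pi_1\alpha(s_1)e_1e_1^\top-\pi_2\alpha(s(x))e_2e_2^\top\big)+O(\nu)=-cX_0'+O(\nu).$$
The last equality uses Step 2 and (11).

**Step 5: exact correction.** We must solve
$$\Gamma_r(x,\vartheta)=-c\,(X_0+Y)(x).$$
At $r=0$, the solution is
$$\vartheta^{(0)}=\big(\Gamma_0(\cdot,0)+cX_0+cY\big)/c_2.$$
It vanishes at $0$ and has Lipschitz constant $O(\nu+\epsilon_0)$.

Since $\partial_\vartheta\Gamma_0=-c_2I$, the implicit function theorem gives smooth solutions $\vartheta^{(r)}$ on the compact ball $2\mathcal B$ for all small $r$. They vanish at $0$ and converge to $\vartheta^{(0)}$ in $C^1$.

Multiply $\vartheta^{(r)}$ by a standard cutoff that equals $1$ on $\mathcal B$ and is supported inside $2\mathcal B$. Because $\vartheta^{(r)}(0)=0$, this increases the Lipschitz constant by at most an absolute factor. We can therefore fix $\nu$ and $\epsilon_0$, independently of $Y$ and $\mathcal B$, so that the third group of teams has valid responses for all small $r$.

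The radius in Lemma 3 does not depend on the response, so it covers $r\mathcal B$ when $r$ is small. Finally, every update has norm $G+O(r)$ there, with a constant that may depend on $\mathcal B$. Hence $F$ is smooth nearby and $\bar b\to b$ as $r\to0$. This proves property 2. ∎

In Facts 1 and 2, $\Phi$ is $C^1$ near a compact set $A=\Phi(A)\subset\mathbb R^d$, and $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $\Phi'$.

**Fact 1 ([13]).** If $\max_A\sigma_1\cdots\sigma_j\sigma_{j+1}^s<1$ for some $1\le j<d$ and $s\in(0,1]$, then $\dim_HA\le j+s$.

**Fact 2 ([14] and the variational principle).** The entropy of an ergodic measure of $\Phi|_A$ is at most the sum of its positive Lyapunov exponents. The topological entropy of $\Phi|_A$ is the supremum of these entropies.

**Fact 3 ([21]).** For an integer $Q\geq1$ and $B\ge4Q+1$, let
$$\mathcal C(B)=\Big\{\sum_{t\ge0}i_tB^{-t}:\ i_t\in\{-Q,\dots,Q\}\Big\}.$$
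This is a self-similar set with $2Q+1$ disjoint pieces, and its Hausdorff dimension is $\log(2Q+1)/\log B$. The Hausdorff dimension of a product of compact sets is at least the sum of their dimensions.

An SRB measure is an invariant measure that has a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds.

**Fact 4 ([22, 23]).** There are parameters $\alpha_0\in(1,2)$ and $\beta_0>0$, with $\beta_0$ arbitrarily small, for which the map $(a,Z)\mapsto(1-\alpha_0a^2+Z,\ \beta_0a)$ has an ergodic SRB measure supported in $[-2,2]^2$. This measure has one positive and one negative exponent.

**Fact 5 ([24]).** Suppose a $C^2$ diffeomorphism has a compactly supported ergodic SRB measure with no zero exponent. Then the points whose orbit averages converge weakly to that measure form a set of positive Lebesgue measure.
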